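# A Short Convergence Proof for Adaptive Over-the-Air Federated Learning with Reflecting Intelligent Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OTA-FL) lets the wireless channel add up the clients' updates, at the price of noise and misalignment. Mao and Yener have given a seven-term convergence bound for non-convex OTA-FL with a reconfigurable intelligent surface (RIS), adaptive local steps, and noise and channel estimation errors on both links. In this paper, a short proof of that bound is presented. We examine each client at one uniformly random local step, which reduces a round of training to a single biased stochastic gradient step. This gives the bound within a factor of 7/6, and an elementary inequality removes that factor. All seven terms are obtained with their original constants, for every learning rate $\eta\le 1/L$. The printed statement requires two corrections, an exponent and the normalization of the noise, and we show that both are necessary.

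## I. Introduction

In federated learning (FL), edge devices train locally and a parameter server (PS) combines their updates. In OTA-FL, the channel does the combining. When channel state information (CSI) is imperfect, each update arrives with the wrong weight, and each device starts from a distorted copy of the global model.

In [1], Yang et al. have analyzed OTA-FL with adaptive local steps, using the normalized averaging of [2]. Reference [3] adds imperfect uplink CSI. In [4], [5], Mao and Yener have included an RIS and an imperfect downlink. Their main result, [5, Theorem 1], is the subject of this paper. Related bounds treat noise on both links [6] and imperfect CSI through the aggregation error [7].

The only detailed argument we know for this theorem is [5, Appendix A], which follows [3]. It carries double sums over devices and local steps through a long chain of expansions. It also omits three cross terms that need not vanish: gradient noise against later local gradients, uplink noise against later updates, and downlink error against local drift. The usual remedy for the first, as in [8], costs a factor of two.

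Our contributions are as follows.

- We replace each local trajectory by one random step. The sums over local steps and the first cross term disappear, and the one-step descent argument for biased stochastic gradient descent (SGD) [9, Lemma 2] applies without loss. Random iterates are a classical output rule [10]; here they are used inside a round, for the analysis only.
- We combine this with the standard drift estimate of [11] and one bound on the model norm. This proves the theorem when the downlink CSI is exact, and proves it within a factor of 7/6 in general.
- We recover the exact constants in general. The third cross term matters only after the model has moved quickly, and such movement leaves enough unused descent to pay for it.

Sections II and III describe the model and the algorithm. Section IV states the result, and Section V concludes. The proofs, in Appendices A–C, use no result from the references.

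## II. System Model

### A. Federated Learning Model

There are $m$ devices with losses $F_i:\mathbb R^q\to\mathbb R$ and positive weights $\alpha_i$ summing to one. The objective $F=\sum_i\alpha_iF_i$ has a minimizer $w_*$, and $w_0$ is fixed. In round $t=0,\dots,T-1$, device $i$ takes $\tau_t^i\ge1$ steps on fresh independent samples:
$$
w^i_{t,k+1}=w^i_{t,k}-\eta\, g^i_{t,k},\qquad g^i_{t,k}=\nabla F_i(w^i_{t,k},\xi^i_{t,k}).
$$

### B. RIS-Assisted Communication Model

Let $h_t^{u,i},h_t^{d,i}\in\mathbb C$ be the effective uplink and downlink gains, including the reflected path, and let $\widehat h_t^{u,i},\widehat h_t^{d,i}\neq0$ be their estimates. The RIS enters only through these numbers, so any phase design is covered. Write
$$
r_t^i=h_t^{u,i}/\widehat h_t^{u,i},\qquad s_t^i=h_t^{d,i}/\widehat h_t^{d,i}.
$$
We make three conventions explicit.

1. The receiver noises are circularly symmetric complex Gaussian vectors, independent of one another and of the samples. Since the model is real, each receiver keeps the real part of its rescaled signal.
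2. The symbols $\sigma_{c,u}^2$ and $\sigma_{c,d}^2$ denote the expected squared norms of the noise vectors, as in the calculations of [5].
3. The *schedule*, meaning all gains, estimates, power control factors and step counts, is independent of the samples and receiver noises. The proof in [5] likewise treats step counts and power factors as constants, and channel estimation as independent of learning.

## III. Joint Communication and Learning Design

We recall the updates of [5, Algorithm 2].

### A. Power Control for Uplink

Device $i$ sends $\beta_t^i(w^i_{t,\tau_t^i}-w^i_{t,0})$, where $\beta_t^i=\beta_t^u\alpha_i/(\tau_t^i\widehat h_t^{u,i})$. The PS divides the received sum by $\beta_t^u>0$, which gives
$$
w_{t+1}=w_t-\eta\,\bar v_t+z_t^u,\qquad 
\bar v_t=\sum_i\frac{\alpha_i\operatorname{Re}r_t^i}{\tau_t^i}\sum_{k<\tau_t^i}g^i_{t,k}. \tag{1}
$$
The real noise $z_t^u$ is centered, with $\mathbb E\|z_t^u\|^2=n_t^u/2$ and $n_t^u=\sigma_{c,u}^2/(\beta_t^u)^2$. For a power budget $P_i$, the design imposes
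$$
3\eta^2|\beta_t^i|\tau_t^iG^2\le P_i, \tag{2}
$$
with $G$ as in Assumption 3 below.

### B. Power Control for Downlink

The PS broadcasts $\beta_t^dw_t$ with $\beta_t^d>0$. Device $i$ divides by $\beta_t^d\widehat h_t^{d,i}$ and starts from
$$
w^i_{t,0}=(\operatorname{Re}s_t^i)\,w_t+z_t^{d,i}. \tag{3}
$$
Here $z_t^{d,i}$ is centered, with $\mathbb E\|z_t^{d,i}\|^2=n_t^{d,i}/2$ and $n_t^{d,i}=\sigma_{c,d}^2/|\beta_t^d\widehat h_t^{d,i}|^2$.

## IV. Convergence Analysis

The assumptions are those of [5]. They hold for all $i$, $w$ and $w'$, with $L,G>0$.

**Assumption 1.** $\|\nabla F_i(w)-\nabla F_i(w')\|\le L\|w-w'\|$.

**Assumption 2.** $\mathbb E\,\nabla F_i(w,\xi)=\nabla F_i(w)$ and $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla F_i(w,\xi)\|^2\le G^2$.

We abbreviate $\mathcal A[x_t^i]=\frac1T\sum_{t<T}\sum_i\alpha_i^2x_t^i$.

**Theorem 1.** *Let $0<\eta\le1/L$. Under Assumptions 1–3, conditionally on the schedule,*
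$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le{}&
\underbrace{\frac{2(F(w_0)-F(w_*))}{T\eta}}_{\text{optimization}}
+\underbrace{\frac{L}{T\eta}\sum_{t<T}n_t^u}_{\text{uplink noise}}
+\underbrace{L\eta\sigma^2\mathcal A\big[|r_t^i|^2\big]}_{\text{statistical}}\\
&+\underbrace{2mL^2\eta^2G^2\mathcal A\big[(\tau_t^i)^2\big]}_{\text{local update}}
+\underbrace{2mG^2\mathcal A\big[|1-r_t^i|^2\big]}_{\text{uplink estimation}}\\
&+\underbrace{2mL^2\mathcal A\big[|1-s_t^i|^2V(t)\big]}_{\text{downlink estimation}}
+\underbrace{2mL^2\mathcal A\big[n_t^{d,i}\big]}_{\text{downlink noise}},
\end{aligned}
$$
*where*
$$
V(t)=2\|w_0\|^2+\sum_{l<t}n_l^u+2tmG^2\eta^2\sum_{l<t}\sum_i\alpha_i^2|r_l^i|^2 .
$$

*Proof.* See Appendix A. ∎

**Corollary 1** (Theorem 1 of [4], [5]). *Under (2), $\min_{0\le t<T}\mathbb E\|\nabla F(w_t)\|^2$ obeys the same bound with the local update term replaced by*
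$$
\frac{2mL^2}{9\eta^2G^2}\sum_i\frac{\alpha_i^2P_i^2}{\beta_i^2},
\qquad \frac1{\beta_i^2}=\frac1T\sum_{t<T}\frac1{|\beta_t^i|^2}. \tag{4}
$$
*For a random schedule, the right side is replaced by its expectation.*

*Proof.* By (2), $\eta\tau_t^iG\le P_i/(3\eta G|\beta_t^i|)$. Substitute this into Theorem 1, average over the schedule, and bound the minimum by the mean. ∎

The statement in [5] prints $\eta$ instead of $\eta^2$ in (4). This is a misprint: both its appendix and [4] have $\eta^2$. Also, the system model of [5] describes $\sigma_{c,u}^2$ as a per-entry variance, whereas its proof uses it as in convention 2. Appendix C shows that the bound fails under either literal reading.

For a real-valued channel, where taking real parts does not halve the noise energy, the same proof applies with $n_l^u$ and $n_t^{d,i}$ doubled in the two downlink terms.

## V. Conclusion

We have proved the seven-term bound for adaptive RIS-assisted OTA-FL by treating each round as one biased SGD step at randomly chosen local iterates. The bound holds for the average squared gradient and for each channel realization, with no distributional assumption on the estimation errors.

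## Appendix A: Proof of Theorem 1

Fix the schedule. Rescaling $w\mapsto Lw/G$, $F_i\mapsto LF_i/G^2$ and $\eta\mapsto L\eta$ divides both sides by $G^2$. We may therefore take $L=G=1$, so that $\eta\le1$ and $\|\nabla F_i\|\le1$. We also replace $r_t^i$ and $s_t^i$ by their real parts everywhere, including in $V(t)$. This preserves the iterates and can only decrease the right side.

Put $\omega_i=m\alpha_i^2$ and $\Omega=\sum_i\omega_i\ge1$. By Cauchy–Schwarz,
$$
\Big\|\sum_i\alpha_ix_i\Big\|^2\le\sum_i\omega_i\|x_i\|^2. \tag{5}
$$

### 1) One random local step

Draw $K_t^i$ uniformly from $\{0,\dots,\tau_t^i-1\}$, independently of everything else, and set
$$
g_t^i=g^i_{t,K_t^i},\qquad p_t^i=\nabla F_i(w^i_{t,K_t^i}),\qquad
v_t=\sum_i\alpha_ir_t^ig_t^i,\qquad u_t=\sum_i\alpha_ir_t^ip_t^i .
$$
The true direction $\bar v_t$ in (1) is the average of $v_t$ over these indices. Write
$$
U_t=\mathbb E\|u_t\|^2,\qquad B_t=\mathbb E\|u_t-\nabla F(w_t)\|^2 .
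$$

Condition on all receiver noises, the samples of earlier rounds, the indices $K_t^i$, and the samples $\xi^i_{t,k}$ with $k<K_t^i$. This fixes $w_t$ and every $p_t^i$, while the $m$ errors $g_t^i-p_t^i$ are independent and centered. Hence $\mathbb E\langle a,\bar v_t\rangle=\mathbb E\langle a,u_t\rangle$ for every square-integrable function $a$ of $w_t$ and the receiver noises. Moreover, by Jensen's inequality,
$$
\mathbb E\|\bar v_t\|^2\le\mathbb E\|v_t\|^2=U_t+\sum_i(\alpha_ir_t^i)^2\,\mathbb E\|g_t^i-p_t^i\|^2. \tag{6}
$$

Since $z_t^u$ is centered and independent of $(w_t,\bar v_t)$, smoothness gives
$$
\mathbb E[F(w_{t+1})-F(w_t)]\le-\eta\,\mathbb E\langle\nabla F(w_t),u_t\rangle+\tfrac12\eta^2\,\mathbb E\|\bar v_t\|^2+\tfrac12n_t^u .
$$
Using (6) and $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we obtain
$$
\mathbb E\|\nabla F(w_t)\|^2\le\frac2\eta\mathbb E[F(w_t)-F(w_{t+1})]+\frac{n_t^u}\eta+\eta\sigma^2\sum_i(\alpha_ir_t^i)^2+B_t-(1-\eta)U_t. \tag{7}
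$$
Averaged over $t$, the first three terms on the right are at most the first three terms of the theorem.

### 2) The bias

We first bound the model norm. Let
$$
H_t=\sum_i\omega_i(r_t^i)^2,\qquad J_t=\sum_i\omega_i\,\mathbb E\|r_t^ip_t^i\|^2 .
$$
By (5), $U_t\le J_t\le H_t$. Since $\mathbb E\|g_t^i-p_t^i\|^2\le1-\mathbb E\|p_t^i\|^2$, (6) gives $\mathbb E\|\bar v_t\|^2\le U_t+H_t-J_t$.

Write $w_t=a-\eta\sum_{l<t}\bar v_l$ with $a=w_0+\sum_{l<t}z_l^u$, so that $V(t)/2=\mathbb E\|a\|^2+\eta^2t\sum_{l<t}H_l$. Expand the square and replace $\bar v_l$ by $u_l$ in the cross term. For every $\kappa>0$, Young's inequality yields
$$
\begin{aligned}
\mathbb E\|w_t\|^2&\le(1+\kappa)\mathbb E\|a\|^2+\eta^2t\sum_{l<t}\big(U_l/\kappa+\mathbb E\|\bar v_l\|^2\big)\\
&\le\frac{1+\kappa}2V(t)+\eta^2t\sum_{l<t}\Big(\frac{1+\kappa}\kappa U_l-J_l-\kappa H_l\Big).
\end{aligned} \tag{8}
$$
Taking $\kappa=1$ gives $\mathbb E\|w_t\|^2\le V(t)$.

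Now fix $t,i$, suppress these indices, and put
$$
e^2=(1-s)^2\mathbb E\|w_t\|^2+\tfrac12n^d,\qquad \ell^2=\eta^2(\tau^2-1),\qquad W=(1-s)^2V(t)+n^d+\ell^2 .
$$
By (3), the device starts at root-mean-square distance $e$ from $w_t$, and each local step adds at most $\eta$. Since $\mathbb EK=(\tau-1)/2$ and $\mathbb EK^2\le(\tau^2-1)/3$, smoothness gives
$$
Y:=\mathbb E\|p-\nabla F_i(w_t)\|^2\le\mathbb E(e+\eta K)^2\le e^2+e\ell+\tfrac13\ell^2\le\tfrac43(e^2+\ell^2)\le\tfrac43W. \tag{9}
$$
By (5) and the triangle inequality, $B_t\le\sum_i\omega_i\big(|1-r_t^i|+\sqrt{Y_t^i}\,\big)^2$. Define
$$
Q_t=2\sum_i\omega_i\big[(1-r_t^i)^2+W_t^i\big].
$$
For $\mu\ge0$, Cauchy–Schwarz then shows that
$$
Y_t^i\le(1+2\mu)W_t^i\ \text{ for all } i\quad\Longrightarrow\quad B_t\le(1+\mu)Q_t. \tag{10}
$$

The time average of $Q_t+2\eta^2\Omega$ is exactly the sum of the last four terms of the theorem. Thus (7), (9) and (10) with $\mu=1/6$ prove the theorem with those four terms multiplied by $7/6$.

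Using $e\ell\le\frac38e^2+\frac23\ell^2$ in (9) instead gives
$$
Y\le\tfrac{11}8e^2+\ell^2. \tag{11}
$$
With exact downlink CSI, $s=1$, so $Y\le W$ and the proof is complete.

### 3) Removing the factor 7/6

If $\eta>3/4$, the local update term exceeds $1$ and the theorem is trivial. Assume $\eta\le3/4$. By (7), it suffices to show that the slacks
$$
S_t=Q_t+2\eta^2\Omega+(1-\eta)U_t-B_t
$$
have nonnegative partial sums. We use the following inequality, proved in Appendix B.

**Lemma 1.** *Let $\|p\|,\|p'\|\le1$, $r\in\mathbb R$, $\eta\in[0,1]$ and $\nu\in[0,\frac12]$. With $y=\|p-p'\|$ and $c=\frac49(1-\eta)$,*
$$
\|rp-p'\|^2\le2(1-r)^2+\tfrac32y^2+2\eta^2+c\|rp\|^2+\nu\big(r^2-\tfrac12\big).
$$

Fix $t$, and let $\kappa$ be the least number in $[\frac49,1]$ with $\mathbb E\|w_t\|^2\le\frac{1+\kappa}2V(t)$. Put $\mu=(9\kappa-4)/25\in[0,\frac15]$. Since $\frac{11}{16}(1+\kappa)\le1+2\mu$, (10) and (11) give $B_t\le(1+\mu)Q_t$. If $\mu=0$, then $S_t\ge0$.

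Suppose $\mu>0$, and put $\nu=\frac52\mu(1-\eta)\le\frac12$.

*Round $t$ loses at most $\nu/2$.* Use $B_t\le(1+\sqrt{U_t})^2$ and minimize over $U_t$:
$$
S_t\ge2\eta^2+(1-\eta)U_t-\frac\mu{1+\mu}\big(1+\sqrt{U_t}\big)^2\ge2\eta^2-\frac{\mu(1-\eta)}{1-\eta-\eta\mu}.
$$
Because $5\mu\le1$, $\frac{1-\eta}{5-6\eta}\le\frac12$ and $6\eta-1\le9\eta^2$, the last fraction is at most
$$
\frac{5\mu(1-\eta)}{5-6\eta}=\frac\nu2+5\mu\cdot\frac{1-\eta}{5-6\eta}\cdot\frac{6\eta-1}4\le\frac\nu2+2\eta^2 .
$$
Hence $S_t\ge-\nu/2$.

*The earlier rounds gain at least $\nu/2$.* By minimality of $\kappa$, we have $\mathbb E\|w_t\|^2=\frac{1+\kappa}2V(t)>0$. In particular $t\ge1$, and (8) forces
$$
\sum_{l<t}U_l\ge\frac\kappa{1+\kappa}\sum_{l<t}(J_l+\kappa H_l)\ge\sum_{l<t}\big(\tfrac49J_l+\tfrac52\mu H_l\big). \tag{12}
$$
The second inequality is linear in $J_l\in[0,H_l]$. At the two endpoints it reduces to $(1-\kappa)(4-\kappa)\ge0$ and $\kappa\ge\frac49$.

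Apply Lemma 1 with $r=r_l^i$, $p=p_l^i$ and $p'=\nabla F_i(w_l)$. By (5), and since $\frac32Y\le2W$ by (9),
$$
S_l\ge(1-\eta)\big(U_l-\tfrac49J_l-\tfrac52\mu H_l\big)+\nu/2 .
$$
Summing and using (12) gives $\sum_{l<t}S_l\ge\nu/2$.

Thus, for every $t$, either $S_t\ge0$ or $\sum_{l\le t}S_l\ge0$. By induction, all partial sums are nonnegative. ∎

## Appendix B: Proof of Lemma 1

Put $b=\|rp-p'\|$ and $\rho=|1-r|$.

Suppose $r\le1/\sqrt2$. Then $b\le\rho+y/\sqrt2$: for $r\le0$ use $b\le1+|r|$, and for $r\ge0$ use $rp-p'=(r-1)p'+r(p-p')$. Hence $b^2\le\frac32(\rho^2+y^2)$. This suffices, because $\frac12\rho^2+\nu(r^2-\frac12)\ge\nu(\rho^2+r^2-\frac12)\ge0$.

Now let $r>1/\sqrt2$. The term containing $\nu$ is nonnegative, and $b\le\rho\|p\|+y$. If $\rho^2\le cr^2+2\eta^2$, the claim follows from $b^2\le3\rho^2\|p\|^2+\frac32y^2$.

Otherwise $\rho^2>\frac29(1-\eta)+2\eta^2>\frac19$, which forces $r>1$. Also $\rho^2>cr^2$, so $(\rho x+y)^2-cr^2x^2$ increases in $x\ge0$. Comparing $x=\|p\|$ with $x=1$ gives
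$$
b^2-c\|rp\|^2\le2\rho^2+2y^2-\big[(r-1-y)^2+cr^2\big].
$$
Minimize the bracket over $r$, then use $y\le2$ and $(1+\eta)(1+c)\le2$. The bracket is at least
$$
\frac c{1+c}(1+y)^2\ge\frac{1-\eta}{1+c}\,y^2\ge\frac{1-\eta^2}2\,y^2\ge\tfrac12y^2-2\eta^2,
$$
as required. ∎

## Appendix C: Necessity of the Two Corrections

Both examples have $L=G=1$, exact gradients, an error-free downlink, and all gains, estimates and $\beta_t^u$ equal to one. We take $P_i=3\eta^2\alpha_i$. Then (2) holds with equality, and the transmitted energy is at most $\alpha_i^2\eta^2\le P_i$. Let $\phi$ be the Huber function, with $\nabla\phi(w)=w/\max(1,\|w\|)$.

*The exponent.* Take $q=1$, no noise, $F_1(w)=-w$, $F_2=\phi$, $\alpha=(\frac13,\frac23)$, $\tau_t^i=200$ and $\eta=1/200$. From a starting point $w\in[0,1]$, the average gradient of device 2 is $\lambda w$, where $\lambda=1-(1-\eta)^{200}\in(\frac12,\frac34)$. Hence $w_0=1/(2\lambda)$ is a fixed point of (1), and $F'(w_0)=(2w_0-1)/3>\frac19$. The squared gradient exceeds $1/81$ in every round. With $\eta$ in place of $\eta^2$ in (4), however, the bound would tend to $20\eta/9=1/90$ as $T\to\infty$.

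*The noise normalization.* Take $m=1$, $F=\phi$, $\|w_0\|=1$, $\tau_t^1=1$, $\eta=\frac12$, and uplink noise of variance $\frac18$ per entry. With $\sigma_{c,u}^2=\frac18$, the bound would be $\frac34+O(1/T)$, uniformly in $q$. Given $w_{t-1}$, the coordinates of $w_t$ are independent Gaussians of fixed variance. Thus $\Pr(\|w_t\|<1)\le\theta^q$ for an absolute constant $\theta<1$, and $\min_t\mathbb E\|\nabla F(w_t)\|^2\to1$ as $q\to\infty$.
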